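# Exact Asymptotics of the Minimax Error for Homogeneous Data with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test sequence is to be attributed to one of two unknown sources, each seen only through a training sequence. All sequences have length $n$, and all $m$ symbols have probability of order $1/m$. Kelly, Wagner, Tularak and Viswanath showed that for $m=\Theta(n^\alpha)$ consistent classification is possible exactly when $\alpha<2$. Later work found the *logarithm* of the minimax error probability up to a constant factor. We find the minimax error probability *itself* up to a constant factor for every $1\le\alpha<2$. For $1<\alpha<2$ we find it up to a factor $1+o(1)$, for all but countably many separations in an explicit range. The answer involves a single-letter saddle-point problem and is explicit when $\alpha>3/2$. We also give a test with no parameters that attains the optimal leading exponent for all $1<\alpha<2$ and all source classes in that range simultaneously.

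## I. Introduction

Two training sequences $\mathbf X$ and $\mathbf Y$ are drawn from unknown memoryless sources $p$ and $q$. A third sequence $\mathbf Z$ comes from one of the two, and we must say which. In applications such as text, most symbols occur only a few times, so neither source can be learned.

Kelly, Wagner, Tularak and Viswanath [1] modeled this by giving every symbol a probability of order $n^{-\alpha}$, where $n$ is the blocklength. Their main theorem states that sources separated in $L_1$ can be classified with vanishing error if and only if $\alpha<2$. It does not say how small the error can be made. We answer this question when the alphabet grows at least linearly.

### A. Contributions

Let $\mathfrak R$ be the minimax sum of the two error probabilities, over pairs on $m$ symbols with $\check c\le mp(a),mq(a)\le\hat c$ and $\|p-q\|_1\ge\epsilon$. We define a single-letter function $E$ and prove that, whenever $n=O(m)$ and $m=o(n^2)$,
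$$\mathfrak R=\Theta\Big(\frac{\sqrt m}{n}\,e^{-mE(n/m)}\Big).\tag{1}$$
If also $n=o(m)$, and $\epsilon\le\min(1-\check c,\hat c-1)$ avoids a countable set, then
$$\mathfrak R=(1+o(1))\sqrt{\frac{2m}{\pi\sigma^2n^2}}\;e^{-mE(n/m)}\tag{2}$$
for an explicit constant $\sigma$. Moreover $E(\lambda)=J\lambda^2+O(\lambda^3)$, with $J$ explicit in this range of $\epsilon$.

The test attaining (1) and (2) is tuned to the class, whereas the test of [1] is not. We therefore give a second test, which sees only the data and still attains the exponent $Jn^2/m$.

### B. Related Work

The closest work is that of Huang and Meyn [2]. For $n=o(m)$ they proved that $-\log\mathfrak R$ has order $n^2/m$, with achievable constant $\epsilon^4/(160\hat c^2)$. They also showed that the test of [1] has exponent zero on this scale. Gerber and Polyanskiy [3] and Gerber, Han and Polyanskiy [4] found the sample complexity up to constant factors. The results of [4] give $-\log\mathfrak R=\Theta(n^2/m)$ throughout the range of (1). Unequal training lengths are studied in [5].

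Sharper results are known for testing uniformity, where one hypothesis is simple. They include the exact sparse exponent [6], sharp sample-size constants [7], and the limit of a non-vanishing minimax risk [8].

We borrow several ideas. Tilting followed by a local limit theorem is the method of Bahadur and Rao [9]. Tests built from a saddle point go back to Le Cam and Birgé; see [10]. Lower bounds by random relabeling appear in [1], [2], [6]. Permanents are used to compare permutation mixtures with product measures in [11], and the scaling bound we apply to them is that of [12]. Our second test applies the competitive minimax principle of Feder and Merhav [13] to coincidence counts like those of [2].

### C. Outline

Section II defines the problem and the exponent. Section III proves (1) and (2). Section IV treats the test without parameters, and Section V lists what remains open. Proofs of the supporting lemmas are in the appendices.

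## II. Definitions and Problem Statement

Logarithms are natural. For a triple $k=(k_1,k_2,k_3)$ of nonnegative integers, write $|k|=k_1+k_2+k_3$, $k!=k_1!k_2!k_3!$ and $\bar k=(k_2,k_1,k_3)$. The unit triples are $e_1,e_2,e_3$, and $\mathbf 1=(1,1,1)$.

The triple $k(a)$ counts the occurrences of symbol $a$ in $\mathbf X,\mathbf Y,\mathbf Z$. The array of all these triples is $\mathbf k$, and $V_k$ is the number of symbols with $k(a)=k$. Throughout,
$$\lambda=n/m,\qquad r=n^2/m.$$
Implied constants may depend on $\check c,\hat c,\epsilon$ and an upper bound on $\lambda$.

### A. Problem Statement

Fix $0<\check c<1<\hat c$, and put $S=[\check c,\hat c]^2$ and $\epsilon_0=\min(1-\check c,\hat c-1)$. Fix $0<\epsilon<2\epsilon_0$. No pair in the following class has $L_1$ distance above $2\epsilon_0$.

**Definition 1.** The class $\mathcal C_m$ consists of the pairs $(p,q)$ of distributions on $\{1,\dots,m\}$ with $\|p-q\|_1\ge\epsilon$ and $\xi_a:=(mp(a),mq(a))\in S$ for all $a$.

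We observe independent sequences $\mathbf X\sim p^n$, $\mathbf Y\sim q^n$ and $\mathbf Z$, where $\mathbf Z\sim p^n$ under $\mathcal H_0$ and $\mathbf Z\sim q^n$ under $\mathcal H_1$.

**Definition 2.** The risk of a test is
$$\sup_{\mathcal C_m}\Pr(\text{error}\mid\mathcal H_0)+\sup_{\mathcal C_m}\Pr(\text{error}\mid\mathcal H_1).$$
Its infimum over all randomized tests is $\mathfrak R$.

### B. The Exponent

Let $\mathcal M$ be the set of laws of $\xi=(f,g)$ on $S$ with $\mathbb Ef=\mathbb Eg=1$ and $\mathbb E|f-g|\ge\epsilon$. A pair lies in $\mathcal C_m$ exactly when the empirical law of $\xi_1,\dots,\xi_m$ lies in $\mathcal M$. Let $W_\xi$ be the law of three independent Poisson variables with means $\lambda f,\lambda g,\lambda f$.

**Definition 3.** Let $t$ range over functions on triples with $t(\bar k)=-t(k)$ and $|t(k)|\le|k|\log(\hat c/\check c)$. Let $s$ range over vectors in $\mathbb R^3$ with $s_1=s_2$. Put
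$$H(\xi)=\sum_kW_\xi(k)e^{t(k)+\langle s,k-\lambda\mathbf 1\rangle},\qquad \Lambda(\mu,t,s)=\int\log H\,d\mu,$$
$$E(\lambda)=-\max_{\mu\in\mathcal M}\min_{t,s}\Lambda(\mu,t,s).$$

**Lemma 1.** *The function $\Lambda$ has a saddle point $(\mu,t,s)$. At it, define*
$$K_\xi(k)=W_\xi(k)e^{t(k)+\langle s,k-\lambda\mathbf 1\rangle}/H(\xi),\qquad \nu=\int K_\xi\,d\mu.$$
*Then $\nu(k)=\nu(\bar k)$ and $\sum_kk\,\nu(k)=\lambda\mathbf 1$. For bounded $\lambda$ we have $s=O(1)$ and $\log H=O(\lambda)$, and there is a constant $D$ with*
$$D^{-1-|k|}\le K_\xi(k)\,k!\,\lambda^{-|k|}\le D^{1+|k|}.\tag{3}$$

Fix such a saddle point for each $\lambda$, and abbreviate $\Lambda(\mu',t,s)$ to $\Lambda(\mu')$. Thus $\Lambda(\mu')\le\Lambda(\mu)=-E(\lambda)$ for all $\mu'\in\mathcal M$. Set
$$\tau(k)=t(k)-t(e_1)(k_1-k_2).$$
Then $\tau(\bar k)=-\tau(k)$, and $\tau(k)=0$ for $|k|\le1$.

To describe small $\lambda$, let $\theta(\mu')=(A,B,C)$ be the moments $(\mathbb Ef^2,\mathbb Eg^2,\mathbb Efg)$ of $\mu'$, and let $\Gamma=\theta(\mathcal M)$. For $u,v>0$ define
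$$\Psi(\theta)=\tfrac12(\sqrt A-\sqrt B)^2+(\sqrt A-\sqrt C)^2,\qquad J=\min_\Gamma\Psi,$$
$$\Psi_{u,v}(\theta)=\tfrac12A(1-u)+\tfrac12B(1-1/u)+A(1-v)+C(1-1/v).$$
Expanding the squares gives
$$\Psi(\theta)-\Psi_{u,v}(\theta)=\frac{(\sqrt B-u\sqrt A)^2}{2u}+\frac{(\sqrt C-v\sqrt A)^2}{v}.\tag{4}$$

For $u\in\mathcal U=[1,1+\sqrt2)$ put
$$v(u)=1-\frac{u-1/u}2,\qquad\beta(u)=\frac{1-1/u}2,\qquad\gamma(u)=\frac1u+\frac1{v(u)}-2.$$
Then
$$\Psi_{u,v(u)}(\theta)=\beta(u)(A+B-2C)-\gamma(u)C.\tag{5}$$
Since $1/v\ge2-v$, we have $\gamma(u)\ge(u+1/u)/2-1$, which is positive for $u>1$.

**Lemma 2.** *Let $\epsilon\le\epsilon_0$ and $C_*=\check c+\hat c-\check c\hat c-(\hat c-\check c)\epsilon/2$. There is a unique $u_*\in\mathcal U$ with*
$$\frac{1+u_*^2}{v_*^2}=2+\frac{\epsilon^2}{C_*},\qquad v_*=v(u_*).$$
*Put $A_*=C_*/v_*^2$. The only minimizer of $\Psi$ on $\Gamma$ is $\theta_*=(A_*,u_*^2A_*,C_*)$, so*
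$$J=A_*\big[\tfrac12(u_*-1)^2+(1-v_*)^2\big].$$
*Also $\Psi_{u_*,v_*}\ge J$ on $\Gamma$, with equality only at points of the form $\theta_*+x(1,-1,0)$.*

The constant in (2) is
$$\sigma^2=A_*\big[u_*\log^2u_*+2v_*\log^2v_*\big].$$

**Definition 4.** We are in the *regular case* if $n=o(m)$, $\epsilon\le\epsilon_0$, and $\log u_*/\log v_*$ is irrational.

The function $\log u/\log v(u)$ is analytic and nonconstant on the interior of $\mathcal U$, and $u_*$ increases strictly with $\epsilon$. So the last condition excludes only countably many $\epsilon$.

For $|k|=2$ define $w_k(\theta)$ by
$$w_{200}=w_{002}=A/2,\quad w_{020}=B/2,\quad w_{101}=A,\quad w_{110}=w_{011}=C.$$

**Lemma 3.** *Write $\theta(\mu)=A_\lambda(1,u_\lambda^2,v_\lambda^2)$ with $u_\lambda,v_\lambda>0$. As $\lambda\to0$, the following hold uniformly in $\xi\in S$ and $\mu'\in\mathcal M$.*

*(a) $K_\xi(k)=W_\xi(k)e^{\tau(k)}(1+O(\lambda))$ for $|k|\le2$. Moreover $\tau(2,0,0)=\log u_\lambda+O(\lambda)$ and $\tau(1,0,1)=\log v_\lambda+O(\lambda)$.*

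*(b) $\Lambda(\mu')=-\lambda^2\Psi_{u_\lambda,v_\lambda}(\theta(\mu'))+O(\lambda^3)$, and $E(\lambda)=J\lambda^2+O(\lambda^3)$.*

*(c) If $\epsilon\le\epsilon_0$, then $\theta(\mu)\to\theta_*$.*

Lemmas 1–3 are proved in Appendix A.

## III. The Minimax Error for Large-Alphabet Sources

In this section $n\to\infty$, $n=O(m)$ and $r\to\infty$. It suffices to prove each statement along some subsequence of any given subsequence. We may therefore assume that $\lambda$ and $(\mu,t,s)$ converge. We speak of the *sparse case* if $\lambda\to0$, and of the *linear case* otherwise.

### A. Achievability

The test adds up the scores $\tau$ of the individual symbols.

**Theorem 1.** *The test that declares $\mathcal H_1$ exactly when*
$$T(\mathbf k):=\sum_a\tau(k(a))>0$$
*has risk $O(r^{-1/2}e^{-mE(\lambda)})$. In the regular case its risk is at most $(1+o(1))\sqrt{2/(\pi\sigma^2r)}\,e^{-mE(\lambda)}$.*

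The proof uses two local limit estimates, proved in Appendix B.

**Lemma 4.** *Let $U$ be a sum of independent vectors with values in $\{0,e_1,e_2,e_3\}$, each nonzero with probability at most $\eta<1$. Let $b=\mathbb EU$ have positive coordinates. Then $\max_x\Pr(U=x)=O_\eta((b_1b_2b_3)^{-1/2})$. If $\eta\to0$ and $\min_ib_i\to\infty$, then uniformly in $x\in\mathbb Z^3$,*
$$\Pr(U=x)=\Big(e^{-\sum_i(x_i-b_i)^2/(2b_i)}+o(1)\Big)\prod_i(2\pi b_i)^{-1/2}.$$

**Lemma 5.** *Let the triples $k(a)$ be independent, each with law $\nu$ or $K_\xi$ for some $\xi\in S$.*

*(a) The sum of $\tau(k(a))$ over any $m/3$ or more symbols lies in any given unit interval with probability $O(r^{-1/2})$.*

*(b) If all the laws are $\nu$, then $\mathbb Ee^{-|T|}=\Omega(r^{-1/2})$.*

*(c) In the regular case, for $h(x)=e^{-x}\mathbf 1\{x\ge0\}$ and for $h(x)=e^{-|x|}$,*
$$\sqrt{2\pi\operatorname{Var}T}\;\mathbb Eh(T)=e^{-(\mathbb ET)^2/(2\operatorname{Var}T)}\int h+o(1).$$

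Let $\mathcal E$ be the set of arrays with $\sum_ak(a)=n\mathbf 1$, and let
$$\pi_n=(e^{-n}n^n/n!)^3\sim(2\pi n)^{-3/2}.$$
Take a pair in $\mathcal C_m$ with empirical law $\mu'$. Multinomial counts are Poisson counts conditioned on their totals. Hence under $\mathcal H_0$ an array $\mathbf k\in\mathcal E$ has probability
$$\pi_n^{-1}\prod_aW_{\xi_a}(k(a))=\pi_n^{-1}e^{m\Lambda(\mu')}e^{-T(\mathbf k)}\prod_aK_{\xi_a}(k(a)).\tag{6}$$

Call a symbol *repeated* if $|k(a)|\ge2$. Let $\mathcal F$ be the $\sigma$-field recording the repeated symbols and their triples. The statistic $T$ is $\mathcal F$-measurable. Under a product law, Lemma 4 applies to the sum of the other triples conditionally on $\mathcal F$.

*Proof of Theorem 1:* Exchanging $\mathbf X$ and $\mathbf Y$ exchanges the hypotheses and negates $T$. So the risk is at most $2\sup_{\mathcal C_m}\Pr(T\ge0\mid\mathcal H_0)$. Let $h(x)=e^{-x}\mathbf 1\{x\ge0\}$, and let tildes refer to the law $\prod_aK_{\xi_a}$. By (6),
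$$\Pr(T\ge0\mid\mathcal H_0)=e^{m\Lambda(\mu')}\,\tilde{\mathbb E}\big[h(T)\,\tilde P(\mathcal E\mid\mathcal F)/\pi_n\big].\tag{7}$$

In the linear case, (3) and Hoeffding's inequality show that $\Omega(m)$ symbols are not repeated, except with probability $e^{-\Omega(m)}$. Outside that exception, Lemma 4 gives $\tilde P(\mathcal E\mid\mathcal F)=O(\pi_n)$.

In the sparse case, $\mathcal E$ is impossible if more than $3n/2=o(m)$ symbols are repeated. Otherwise Lemma 3(a) shows that Lemma 4 applies with $\eta=O(\lambda)$ and $b_i=n(1+O(\lambda))$. Hence $\tilde P(\mathcal E\mid\mathcal F)\le(1+o(1))\pi_n$.

In both cases $\tilde{\mathbb E}h(T)=O(r^{-1/2})$ by Lemma 5(a), and $\Lambda(\mu')\le-E(\lambda)$. This proves the first claim.

Now assume the regular case. Take a worst pair for each $n$, and pass to a subsequence on which $\theta(\mu')\to\theta'\in\Gamma$. If $\Psi_{u_*,v_*}(\theta')>J$, Lemma 3 gives $m(\Lambda(\mu')+E(\lambda))\to-\infty$, and (7) is negligible.

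Otherwise $\theta'=\theta_*+x(1,-1,0)$ by Lemma 2. By (3), triples with $|k|\ge3$ contribute $O(\lambda r)$ to the mean and variance of $T$. Lemma 3 therefore gives $\operatorname{Var}T=\Theta(r)$ and
$$\frac{\tilde{\mathbb E}T}{r}\to x\Big[\frac{u_*+1/u_*}2\log u_*+v_*\log v_*\Big].$$
The bracket is positive. Indeed, with $y=\log u_*>0$ we have $y\cosh y>\sinh y=1-v_*\ge-v_*\log v_*$.

If $x\ne0$, Lemma 5(c) gives $\tilde{\mathbb E}h(T)=o(r^{-1/2})$. If $x=0$, then
$$\frac{\operatorname{Var}T}r=\sum_{|k|=2}w_k(\theta_*)e^{\tau(k)}\tau(k)^2+o(1)\to\sigma^2,$$
and Lemma 5(c) gives $\tilde{\mathbb E}h(T)\le(1+o(1))(2\pi\sigma^2r)^{-1/2}$. Substituting in (7) and doubling completes the proof. ∎

### B. Converse

Both bounds of Theorem 1 are tight.

**Theorem 2 (Converse).** *We have $\mathfrak R=\Omega(r^{-1/2}e^{-mE(\lambda)})$. In the regular case, $\mathfrak R\ge(1-o(1))\sqrt{2/(\pi\sigma^2r)}\,e^{-mE(\lambda)}$.*

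We turn $\mu$ into a pair that lies exactly in $\mathcal C_m$, and then relabel its symbols at random.

**Lemma 6.** *For large $m$ there are $\xi_1,\dots,\xi_m\in S$ whose empirical law $\mu'$ lies in $\mathcal M$ and satisfies $m\Lambda(\mu')=-mE(\lambda)+O(\lambda)$. Moreover, for some constant $D_1$, the law $\nu'=\int K_\xi\,d\mu'$ satisfies*
$$|\nu'(k)-\nu(k)|\le D_1^{1+|k|}\,\frac{\log^3m}{m}\,\min(\nu(k),\nu'(k))\quad\text{for all }k.\tag{8}$$

*Proof:* See Appendix B. ∎

For these points, and $D_0=\max(3,D^2,D_1)$, define
$$Q(\mathbf k)=\frac1{m!}\sum_{\varpi}\prod_aK_{\xi_{\varpi(a)}}(k(a)),\qquad Y(\mathbf k)=\sum_{|k|\ge2}D_0^{|k|}\,|V_k-m\nu(k)|,$$
where $\varpi$ runs over all permutations. We need to compare $Q$ with $\nu^m$ on an event of polynomially small probability, so we compare them pointwise.

**Lemma 7.** *Uniformly over $\mathbf k\in\mathcal E$ with $Y=O(\sqrt m)$,*
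$$Q(\mathbf k)\ge\nu^m(\mathbf k)\exp\big(-O(Y^2/m)-o(1)\big).$$

*Proof:* We first show that for a positive $m\times m$ matrix $M$ and any doubly stochastic $P$,
$$\operatorname{per}M\ge\frac{m!}{m^m}\exp\Big(-\sum_{a,b}P_{ab}\log\frac{P_{ab}}{M_{ab}}\Big).\tag{9}$$
By Sinkhorn's theorem [14], $M_{ab}=x_aP'_{ab}y_b$ with $x_a,y_b>0$ and $P'$ doubly stochastic. The Egorychev–Falikman theorem [15] states that every doubly stochastic matrix has permanent at least $m!/m^m$. So $\operatorname{per}M\ge(m!/m^m)\prod x_a\prod y_b$. The sum in (9) equals $\sum P_{ab}\log(P_{ab}/P'_{ab})-\log(\prod x_a\prod y_b)$, and its first term is nonnegative. This proves (9).

On $\mathcal E$, the numbers $V_k-m\nu(k)$ sum to zero, and so do the vectors $k(V_k-m\nu(k))$. These relations determine the deviations with $|k|\le1$ from the others. Hence
$$\sum_{\text{all }k}D_0^{|k|}|V_k-m\nu(k)|=O(Y).\tag{10}$$
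In particular $V_0=\Omega(m)$.

Put $M_{ab}=K_{\xi_b}(k(a))/(m\nu'(k(a)))$, so that
$$Q(\mathbf k)=(\nu')^m(\mathbf k)\,\frac{m^m}{m!}\operatorname{per}M.$$
Each row of $M$ sums to one. Column $b$ sums to $1+\delta_b$, where $\sum_b\delta_b=0$. By (3), (8) and (10),
$$\delta_b=\sum_k\Big(\frac{V_k}m-\nu'(k)\Big)\frac{K_{\xi_b}(k)}{\nu'(k)}=O\Big(\frac{Y+\log^3m}m\Big).$$

Form $P$ by subtracting $\delta_b/V_0$ from $M_{ab}$ in each of the $V_0$ rows with $k(a)=0$. The entries of those rows are $\Theta(1/m)$, so $P$ is doubly stochastic for large $m$. Furthermore,
$$\sum_{a,b}P_{ab}\log\frac{P_{ab}}{M_{ab}}\le\sum_{a,b}\frac{(P_{ab}-M_{ab})^2}{M_{ab}}=O\Big(\sum_b\delta_b^2\Big)=O(Y^2/m)+o(1).$$

Finally, (8) and (10) give
$$\log\frac{(\nu')^m(\mathbf k)}{\nu^m(\mathbf k)}=-m\,\mathrm{KL}(\nu\|\nu')+\sum_k(V_k-m\nu(k))\log\frac{\nu'(k)}{\nu(k)}=O\Big(\frac{\log^6m+Y\log^3m}m\Big),$$
where we bounded relative entropy by the $\chi^2$ divergence. The right side is $o(1)$. Now apply (9). ∎

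*Proof of Theorem 2:* Under $\mathcal H_0$, let $(p,q)$ be a uniformly random relabeling of the pair in Lemma 6. Under $\mathcal H_1$, do the same and exchange $p$ with $q$. By (6), the count array has law
$$P_0(\mathbf k)=\pi_n^{-1}e^{m\Lambda(\mu')}e^{-T(\mathbf k)}Q(\mathbf k),\qquad\mathbf k\in\mathcal E,$$
under $\mathcal H_0$, and law $P_0(\bar{\mathbf k})$ under $\mathcal H_1$. The array is a sufficient statistic, so
$$\mathfrak R\ge\sum_{\mathbf k\in\mathcal E}\min\big(P_0(\mathbf k),P_0(\bar{\mathbf k})\big).$$

The map $\mathbf k\mapsto\bar{\mathbf k}$ preserves $\nu^m$ and $Y$, and negates $T$. For bounded $L>0$, Lemmas 6 and 7 therefore give
$$\mathfrak R\ge e^{-mE(\lambda)-O((1+L^2)\lambda)-o(1)}\;\mathbb E\Big[e^{-|T|}\,\mathbf 1\{Y\le L\sqrt n\}\,\frac{\Pr(\mathcal E\mid\mathcal F)}{\pi_n}\Big],\tag{11}$$
where the expectation and probability are under $\nu^m$.

To control the indicator, split the alphabet into two nearly equal halves. Then $T=T_1+T_2$ and $Y\le Y_1+Y_2$, where $Y_i$ measures the deviations of half $i$ from its own means. By (3),
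$$\mathbb EY_i\le\sum_{|k|\ge2}D_0^{|k|}\sqrt{m\nu(k)}=O(\sqrt r).$$
Apply Markov's inequality to one half and Lemma 5(a) to the other. This gives
$$\mathbb E\big[e^{-|T|}\mathbf 1\{Y>L\sqrt n\}\big]=O\big(r^{-1/2}\sqrt\lambda/L\big).\tag{12}$$

Given $\mathcal F$, the vector $(V_0,V_{e_1},V_{e_2},V_{e_3})$ is multinomial. The conditional mean of $V_{e_i}$ is $m\nu(e_i)+O(Y)$. The value that $\mathcal E$ requires of it is
$$n-\sum_{|k|\ge2}k_iV_k=m\nu(e_i)+O(Y).$$

In the linear case, take $L$ to be a constant so large that (12) is at most half of $\mathbb Ee^{-|T|}$. This is possible by Lemma 5(b). On $\{Y\le L\sqrt n\}$ the multinomial has $\Theta(n)$ trials and cell probabilities bounded below. Stirling's formula then gives $\Pr(\mathcal E\mid\mathcal F)=\Omega(\pi_n)$, and (11) proves the claim.

In the sparse case, take $L=\lambda^{1/4}$. Then (12) is $o(r^{-1/2})$, and Lemma 4 gives $\Pr(\mathcal E\mid\mathcal F)=(1+o(1))\pi_n$ on $\{Y\le L\sqrt n\}$. With Lemma 5(b), we obtain
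$$\mathfrak R\ge(1-o(1))\,e^{-mE(\lambda)}\,\mathbb Ee^{-|T|}=\Omega(r^{-1/2}e^{-mE(\lambda)}).$$
In the regular case, $\mathbb ET=0$ by symmetry and $\operatorname{Var}T\sim\sigma^2r$ by Lemma 3. So Lemma 5(c) gives $\mathbb Ee^{-|T|}\sim2(2\pi\sigma^2r)^{-1/2}$. ∎

Theorems 1 and 2 prove (1) and (2). Since $mE(\lambda)=Jr+O(n^3/m^2)$, they also give a fully explicit formula.

**Corollary 1.** *In the regular case, if $m=\Theta(n^\alpha)$ with $3/2<\alpha<2$, then*
$$\mathfrak R\sim\sqrt{\frac{2m}{\pi\sigma^2n^2}}\;e^{-Jn^2/m}.$$

## IV. A Test without Parameters

We now attain the exponent $J$ without knowing $m$, $\epsilon$, $\check c$ or $\hat c$. The test uses only the six counts $V=(V_k)_{|k|=2}$. Put
$$n_A=V_{200}+V_{101}+V_{002},\qquad n_B=V_{020},\qquad n_C=V_{110}+V_{011},$$
$$G(V)=\sup_{u\in\mathcal U}\Big[n_A\log\frac{n_A}{2-\beta(u)}+n_B\log\frac{n_B}{1/2-\beta(u)}+n_C\log\frac{n_C}{1+1/v(u)}\Big],$$
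with $0\log0=0$. Writing $\bar V_k=V_{\bar k}$, the test is
$$\text{declare }\mathcal H_0\text{ exactly when }G(V)\ge G(\bar V).\tag{13}$$

Its performance is described by
$$\Phi(C,\Delta)=\sup_{u\in\mathcal U}\,[\beta(u)\Delta-\gamma(u)C].$$
This function is homogeneous of degree one, nonincreasing in $C$ and nondecreasing in $\Delta$. We write $\Phi(\theta)$ for $\Phi(C,A+B-2C)$.

**Theorem 3.** *Let $p,q$ be arbitrary distributions on a finite alphabet, and let $\omega=\exp(-3n\max(\|p\|_\infty,\|q\|_\infty))$. If*
$$0\le x\le n^2\,\Phi\big(\langle p,q\rangle,\ \omega\|p-q\|_2^2\big),$$
*then each error probability of (13) is at most $64e^9n^{3/2}(1+x)^6e^{-x}$.*

*Consequently, let $m=\Theta(n^\alpha)$ with $1<\alpha<2$. For all $\check c,\hat c$ and all $\epsilon\le\epsilon_0$, the risk of (13) on $\mathcal C_m$ is $\mathfrak R^{1+o(1)}$. If $\alpha\ge3/2$, it is at most $n^{O(1)}\mathfrak R$.*

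The main step is the following inequality. It shows that the exponents required by two different classes never conflict.

**Lemma 8.** *For all $\theta,\theta'\in[0,\infty)^3$,*
$$\sum_{|k|=2}\Big(\sqrt{w_k(\theta)}-\sqrt{w_{\bar k}(\theta')}\Big)^2\ge\Phi(\theta)+\Phi(\theta').$$

*Proof:* Let $x,z,x',z'$ be the square roots of $A,C,A',C'$. The left side equals
$$\Psi(A',B,C)+\Psi(A,B',C')+(z-z')^2+\tfrac12(x-x')^2.$$
Fix $u,u'\in\mathcal U$, with associated values $v,\beta$ and $v',\beta'$. Apply (4) and (5) with $u$ to the first term and with $u'$ to the second. The left side minus $\Psi_{u,v}(\theta)+\Psi_{u',v'}(\theta')$ is then at least
$$-(\beta-\beta')(x^2-x'^2)+\frac{(z-vx')^2}v+(z-z')^2+\frac{(z'-v'x)^2}{v'}+\frac{(x-x')^2}2.\tag{14}$$

Put $\eta=x-x'$, $\zeta=v'x-vx'$ and $j=1+uu'\ge2$. By Cauchy–Schwarz, the three middle terms total at least $\zeta^2/(1+v+v')$. Direct calculation gives
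$$v'-v=j(\beta-\beta'),\qquad (v'-v)(x+x')=2\zeta-(v+v')\eta.$$
So (14) is at least
$$\frac{\zeta^2}{1+v+v'}-\frac{2\eta\zeta}j+\Big(\frac12+\frac{v+v'}j\Big)\eta^2.$$
The coefficient of $\eta^2$ is at least $(1+v+v')/j^2$, so this expression is nonnegative. Take the supremum over $u$ and $u'$. ∎

Let $d(x,y)=x\log(x/y)-x+y$ for $x,y\ge0$, with the usual conventions at zero.

**Lemma 9.** *Let $V$ be a sum of independent vectors in $\mathbb Z^6$, each equal to zero or a standard basis vector, and let $w=\mathbb EV$. For $x\ge0$,*
$$\Pr\Big(\sum_kd(V_k,w_k)\ge x\Big)\le64e^6(1+x)^6e^{-x}.$$

*Proof:* See Appendix C. ∎

*Proof of Theorem 3:* By symmetry it suffices to bound the probability that $G(V)\le G(\bar V)$ under $\mathcal H_0$. Define
$$\psi(V)=\inf_{\theta\in[0,\infty)^3}\Big[\sum_{|k|=2}d(V_k,w_k(\theta))-\Phi(\theta)\Big].$$
For fixed $u$ the minimization separates in $A,B,C$. Carrying it out gives
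$$\psi(V)=\sum_kV_k\log(k!\,V_k)-G(V).$$
The sum is the same for $V$ and $\bar V$.

Next,
$$d(x,y)+d(x,y')=2d(x,\sqrt{yy'})+(\sqrt y-\sqrt{y'})^2\ge(\sqrt y-\sqrt{y'})^2.$$
Lemma 8 therefore gives $\psi(V)+\psi(\bar V)\ge0$. Hence $G(V)\le G(\bar V)$ implies $\psi(V)\ge0$.

Suppose first that the three lengths are independent Poisson variables of mean $n$. Then the triples $k(a)$ are independent, and $\mathbb EV_k=w_k(\tilde\theta)$, where
$$\tilde\theta=n^2\sum_ae^{-n(2p(a)+q(a))}\big(p(a)^2,\ q(a)^2,\ p(a)q(a)\big).$$
Monotonicity of $\Phi$ gives $\Phi(\tilde\theta)\ge x$. So $\psi(V)\ge0$ implies $\sum_kd(V_k,w_k(\tilde\theta))\ge x$, and Lemma 9 applies. Conditioning on all lengths being $n$ costs a factor $\pi_n^{-1}\le e^3n^{3/2}$. This proves the bound.

On $\mathcal C_m$ we have $m\langle p,q\rangle\le C_*$ and $m\|p-q\|_2^2\ge\epsilon^2$, by (16) below. Also $\omega=1-O(\lambda)$. Choosing $u=u_*$ shows that we may take $x=r(J-O(\lambda))$. The risk is thus at most $\exp(-Jr+O(n^3/m^2+\log n))$. Theorem 2 and Lemma 3(b) give $\mathfrak R\ge\exp(-Jr-O(n^3/m^2+\log n))$, and both consequences follow. ∎

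## V. Conclusions and Future Work

For homogeneous sources on alphabets of linear to subquadratic size, the minimax error has order $r^{-1/2}e^{-mE(\lambda)}$, and a sum of per-symbol scores attains it. In the regular case that test is optimal up to a factor $1+o(1)$.

We have not found the constant prefactor for linear alphabets, for $\epsilon>\epsilon_0$, or for the countably many excluded separations. Theorems 1 and 2 assume equal lengths and a common support, whereas [1] also allows symbols that only one source can emit. Sublinear alphabets are not treated. It also remains open whether a test without parameters can attain $E(\lambda)$ on linear alphabets.

## Appendix A. Proofs: Section II

*Proof of Lemma 1:* Put $L=\log(\hat c/\check c)$ and $y=(f,g,f)$. Since $|t(k)|\le L|k|$,
$$\lambda\sum_i\big[y_i(e^{s_i-L}-1)-s_i\big]\le\log H(\xi)\le\lambda\sum_i\big[y_i(e^{s_i+L}-1)-s_i\big].\tag{15}$$
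Thus $\Lambda\ge\lambda\sum_i(e^{s_i-L}-1-s_i)$. This is positive outside an open ball that does not depend on $\lambda$, whereas $\Lambda(\mu,0,0)=0$.

Restrict $s$ to the closure of that ball. The set $\mathcal M$ is convex and weakly compact, and the set of functions $t$ is convex and compact under pointwise convergence. The function $\Lambda$ is continuous, affine in $\mu$, and convex in $(t,s)$. The minimax theorem gives a saddle point. Its $s$ lies inside the ball, and it is also a saddle point of the unrestricted problem. Now (15) gives $\log H=O(\lambda)$, and (3) follows.

For $k_1\ne k_2$, vary $t(k)$ with $t(\bar k)$ moving oppositely. The derivative of $\Lambda$ is $\nu(k)-\nu(\bar k)$. Since
$$K_\xi(k)/K_\xi(\bar k)=e^{2t(k)}(f/g)^{k_1-k_2},$$
the derivative is positive at $t(k)=L|k|$ and negative at $t(k)=-L|k|$. So the minimizer is interior and $\nu(k)=\nu(\bar k)$. Stationarity in $s$, together with this symmetry, gives $\sum_kk\,\nu(k)=\lambda\mathbf 1$. ∎

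*Proof of Lemma 2:* On $S$ we have $(f\wedge g-\check c)(\hat c-f\vee g)\ge0$. Take expectations, using $\mathbb E(f\wedge g)=1-\frac12\mathbb E|f-g|$ and $\mathbb E(f\vee g)=1+\frac12\mathbb E|f-g|$. Together with Cauchy–Schwarz, this shows that on $\Gamma$
$$C\le C_*,\qquad A+B-2C\ge\epsilon^2.\tag{16}$$

Put $\ell=\hat c-\check c-\epsilon$ and $w=(1-\check c-\epsilon/2)/\ell$. Since $\epsilon\le\epsilon_0$, both $w$ and $1-w$ are at least $\epsilon/(2\ell)$. For $0\le x\le\epsilon/(2\ell)$, give the points
$$(\hat c,\hat c-\epsilon),\quad(\hat c-\epsilon,\hat c),\quad(\check c,\check c+\epsilon),\quad(\check c+\epsilon,\check c)$$
the weights $\frac{w-x}2,\frac{w+x}2,\frac{1-w-x}2,\frac{1-w+x}2$. This law lies in $\mathcal M$ and gives equality in both parts of (16). In particular $C_*>0$. It has $B-A=2\epsilon\ell x$, which takes every value in $[0,\epsilon^2]$.

The function $(1+u^2)/v(u)^2$ increases from $2$ to $\infty$ on $\mathcal U$, so $u_*>1$ exists and is unique. The point $\theta_*$ gives equality in (16) and has $C\le A\le B$. Hence it has $0\le B-A\le\epsilon^2$ and lies in $\Gamma$.

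By (5) and (16), $\Psi_{u_*,v_*}\ge\Psi_{u_*,v_*}(\theta_*)=\Psi(\theta_*)$ on $\Gamma$. Equality requires equality in (16), which defines the stated line. By (4), $\Psi\ge\Psi_{u_*,v_*}$, with equality only at multiples of $\theta_*$. So $\theta_*$ is the unique minimizer. ∎

*Proof of Lemma 3:* Put $s'=s+t(e_1)(1,-1,0)$. Then
$$t(k)+\langle s,k-\lambda\mathbf 1\rangle=\tau(k)+\langle s',k-\lambda\mathbf 1\rangle.$$
Lemma 1 gives $\lambda=\nu(e_i)+O(\lambda^2)=\lambda e^{s_i'}+O(\lambda^2)$, so $s'=O(\lambda)$. This proves the first part of (a). The identities $\nu(2,0,0)=\nu(0,2,0)$ and $\nu(1,0,1)=\nu(0,1,1)$ then give the second.

Write $e^\tau=1+(e^\tau-1)$ in the sum defining $H$. With $y=(f,g,f)$,
$$\log H(\xi)=\lambda\sum_is_i'(y_i-1)+\lambda^2\sum_{|k|=2}w_k(f^2,g^2,fg)\,(e^{\tau(k)}-1)+O(\lambda^3).$$
The first sum integrates to zero under $\mu'$. With (a), this gives the formula for $\Lambda(\mu')$.

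Let $\mu'$ minimize $\Psi(\theta(\mu'))$. The saddle inequality and (4) give
$$J\le\Psi(\theta(\mu))=\Psi_{u_\lambda,v_\lambda}(\theta(\mu))\le\Psi_{u_\lambda,v_\lambda}(\theta(\mu'))+O(\lambda)\le J+O(\lambda).$$
This proves the expansion of $E$. Compactness of $\Gamma$ and the uniqueness in Lemma 2 give (c). ∎

## Appendix B. Proofs: Section III

If a random vector equals $0$ with probability at least $p_0$ and takes distinct nonzero values $x_i$ with probabilities $p_i$, its characteristic function satisfies
$$|\phi(y)|^2\le1-2p_0\sum_ip_i(1-\cos\langle y,x_i\rangle).\tag{17}$$
This follows by writing $1-|\phi|^2$ as a double sum of nonnegative terms.

*Proof of Lemma 4:* By (17), the characteristic function of $U$ has modulus at most $\exp(-(1-\eta)\sum_ib_i(1-\cos y_i))$. Fourier inversion on $[-\pi,\pi]^3$ gives the first claim.

Now put $y_i=z_i/\sqrt{b_i}$. For fixed $z$, the logarithm of the characteristic function is $\sum_ib_i(e^{\mathrm iy_i}-1)+O(\eta|z|^2)$. After centering, it tends to $-|z|^2/2$. Dominated convergence in the inversion formula gives the second claim. ∎

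*Proof of Lemma 5:* We first find a fixed triple $k$ such that $\tau(k)$ has a nonzero limit and $K_\xi(k)=\Omega(\lambda^2)$.

In the sparse case, $(u_\lambda,v_\lambda)$ cannot tend to $(1,1)$, because $A+B-2C\ge\epsilon^2$ on $\Gamma$. By Lemma 3(a), either $(2,0,0)$ or $(1,0,1)$ works.

In the linear case, by (3), it suffices to show that the limit of $\tau$ is not identically zero. If it were, the limiting $K_\xi$ would be a product of Poisson laws, and the mean condition in Lemma 1 would force $K_\xi=W_\xi$. Symmetry of the second factorial moments of $\nu$ would then give $A=B=C$, which is impossible.

For (a), inequality (17) bounds the modulus of the characteristic function of the sum by $\exp(-cr(1-\cos y\tau(k)))$ for some $c>0$. Esseen's inequality [16] bounds the probability of a unit interval by a constant times the integral of that modulus over $[-1,1]$. This integral is $O(r^{-1/2})$.

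For (b), suppose $m$ is even. The two half sums $T_1,T_2$ are independent, identically distributed and symmetric, with variance $O(r)$. By Chebyshev's inequality and Cauchy–Schwarz,
$$\Pr(|T|\le1)=\Pr(|T_1-T_2|\le1)\ge\sum_{j\in\mathbb Z}\Pr(T_1\in[j,j+1))^2=\Omega(r^{-1/2}).$$
If $m$ is odd, the extra summand vanishes with probability bounded below.

For (c), the variance of $T$ is $\Theta(r)$, and the third absolute moments of its summands total $O(r)$. So Lyapunov's central limit theorem applies. By irrationality, $2-\cos(y\log u_*)-\cos(y\log v_*)$ vanishes only at $y=0$. Hence, on any fixed compact interval, (17) and Lemma 3 give $|\mathbb Ee^{\mathrm iyT}|\le e^{-cry^2}$ for some $c>0$ and all large $n$.

Fourier inversion and dominated convergence now prove the formula for every continuous integrable $h$ whose Fourier transform has compact support. The indicator of a bounded interval lies between two such functions with arbitrarily close integrals [17]. So the formula holds for step functions of bounded support. Approximating the two stated functions by step functions, and using (a) for the tails, completes the proof. ∎

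*Proof of Lemma 6:* By Carathéodory's theorem, some law with $O(\log^3m)$ atoms $x_j\in S$ and weights $w_j$ has the same integrals as $\mu$ of
$$f,\quad g,\quad|f-g|,\quad\log H,\quad\text{and }K_\xi(k)\text{ for all }|k|\le\log m.$$
Let $m_0$ be a large fixed integer. Consider real vectors $(m_j)$ with
$$\lfloor(m-m_0)w_j\rfloor\le m_j\le\lceil(m-m_0)w_j\rceil,\qquad\sum_jm_j\varphi(x_j)=(m-m_0)\int\varphi\,d\mu$$
for the five functions $\varphi=1,f,g,|f-g|,\log H$. They form a nonempty polytope, and a vertex has at most five non-integer coordinates. Round these down, and take $m_j$ copies of each $x_j$.

Between $m_0$ and $m_0+5$ points remain to be chosen. So far the sums of $f-1$ and $g-1$ have absolute value at most $5\hat c$, and the sum of $|f-g|-\epsilon$ is at least $-5\hat c$.

Fix $\eta\in(\epsilon/2,\epsilon_0)$. If an odd number of points remain, add $(1,1)$. Fill the rest with pairs
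$$(1+x+\eta,\ 1+y-\eta),\qquad(1+x-\eta,\ 1+y+\eta),$$
where $x,y=O(1/m_0)$ make the sums of $f$ and $g$ exactly $m$. Each pair adds at least $4\eta-2\epsilon>0$ to the sum of $|f-g|-\epsilon$. For $m_0$ large, all points lie in $S$ and $\mu'\in\mathcal M$.

Since $\log H=O(\lambda)$, we have $m\Lambda(\mu')=m\Lambda(\mu)+O(\lambda)$. For $|k|\le\log m$, the construction gives
$$m|\nu'(k)-\nu(k)|=O(\log^3m)\sup_\xi K_\xi(k).$$
For $|k|>\log m$, the left side is at most $e^{|k|}\sup_\xi K_\xi(k)$, because $m<e^{|k|}$. With (3), these two bounds give (8). ∎

## Appendix C. Proofs: Section IV

*Proof of Lemma 9:* Coordinates with $w_k=0$ vanish almost surely and may be dropped. Independence and $1+z\le e^z$ give
$$\mathbb Ee^{\langle y,V\rangle}\le\exp\sum_kw_k(e^{y_k}-1).$$
For each $k$, fix a side of $w_k$ and an integer $j_k\ge0$. Consider the event that every $V_k$ lies on its side and has $d(V_k,w_k)\ge j_k$. If this event is nonempty, choose $z_k$ on that side with $d(z_k,w_k)=j_k$. The Chernoff bound with $y_k=\log(z_k/w_k)$, taken as a limit if $z_k=0$, bounds its probability by $e^{-\sum_kj_k}$.

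If $\sum_kd(V_k,w_k)\ge x$, then one such event occurs with $j_k=\lfloor\min(x,d(V_k,w_k))\rfloor$, and $\sum_kj_k\ge x-6$. There are at most $2^6(1+x)^6$ choices of sides and integers. A union bound completes the proof. ∎
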